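# Re-Learn-To-Halve: Certified Infinite-Horizon Feedback Control with a Robustness Margin from Data Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllers for systems with unknown noise are usually certified by learning an ambiguity set that contains the noise distribution and propagating it through the dynamics. The data needed for a tight certificate then grow exponentially with the dimension, and methods that avoid this pay for the horizon instead. We show that neither cost is necessary when the optimum is measured with a robustness margin. Consider known Lipschitz dynamics on bounded state and control sets, full state feedback, arbitrary i.i.d. noise, and any $\omega$-regular task, such as reach-avoid without a deadline. Let $\mathrm{Opt}$ be the least failure probability against an opponent who, at every step, displaces the state by $\Delta$ and perturbs the noise law by $\rho$, in a distance that dominates total variation. Our algorithm returns a controller and a number $B$ such that, with high confidence, the true failure probability is at most $B$ and $B\le(1+\rho^2)\,\mathrm{Opt}$. Its sample size is $\rho^{-2}$ times a polynomial in the state and control dimensions and in the logarithms of the other parameters. It does not depend on a horizon, a mixing time, the noise dimension, or the risk level, which may be zero. On a finite model with $n$ states, the sample size is polylogarithmic in $n$ and optimal up to logarithmic factors, and the running time is quasi-polynomial in $n$.

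## 1 Introduction

Autonomous systems must operate safely for long periods under disturbances that are known only through recorded samples. Formal guarantees in this setting rest on the data, and data are often the scarcest resource. How many samples are needed to synthesize a controller and to prove that it works?

Two approaches are common. The first learns a set of distributions that contains the true one and plans against its worst member [1–6]. Figueiredo et al. [1] develop it for nonlinear motion planning. They propagate Wasserstein balls through the dynamics and, since the radii grow, *re-learn* the balls from fresh data in successive stages. They name the curse of dimensionality and the need for large datasets as limitations. Indeed, their completeness theorem uses infinitely many samples, and the escaped-mass term in their bound for an $H$-step plan is at least of order $\min\{1,H/N\}$ with $N$ noise samples. The second approach estimates only the expectations that dynamic programming needs [8–11]. It avoids learning the distribution, but gives additive errors at a cost polynomial in the horizon.

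In this paper, we show that re-learning, organized differently, removes both costs. Our stages do not advance in time. Each one solves the whole infinite-horizon problem on a fresh batch at three nearby radii, and uses the answers to halve the distance between the current guess and a certificate that is exactly valid for the true system. This needs only monotonicity, and no contraction.

Halving alone is not enough. A model with $n$ states may take time exponential in $n$ to complete its task, so a certificate may need a number of binary digits polynomial in $n$. Learning one digit per stage would restore the curse of dimensionality. We therefore prove that a small part of the margin buys a certificate whose values lie in one fixed set of quasi-polynomial size. Polylogarithmically many stages then suffice.

In summary, our contributions are:

- An algorithm, *Re-Learn-To-Halve*, that certifies and nearly attains the $\rho$-robust optimum of any finite model with a parity objective, from $\rho^{-2}$ times polylogarithmically many samples (Theorem 5).
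- The corresponding guarantee for Lipschitz systems under state feedback, with data polynomial in the dimension and independent of horizon and risk level (Theorem 6).
- A universal value set for robust probabilistic certificates (Theorem 3).
- Proofs that the finite-model sample size is optimal up to logarithmic factors, and that robust dynamic programming without re-learning is unsound at this sample size (Propositions 7 and 8).

**Related Works.** For stable linear systems, Gracia et al. [2] learn a Wasserstein tube of infinite length from finite data. Abstraction methods [3–6] treat more general dynamics or tasks by enclosing entire transition distributions, so their tightness in general needs data growing with the number of successor cells. Wu et al. [7] obtain finite-time guarantees whose cost depends on the complexity of a class of barrier functions.

For discounted problems, Kearns and Singh [8] need only logarithmically many samples per state-action pair, by drawing a fresh batch at each iteration. Sidford et al. [9] combine monotonicity with error halving, using the contraction given by the discount. Exogenous noise is treated in [10, 11]. For infinite-horizon temporal objectives, the unperturbed optimum cannot be learned from a number of samples fixed in advance [12]. Known positive results pay for a smallest transition probability [13] or a recurrence time [14]. We use a margin instead.

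Our construction borrows several ideas. The opponent is the rectangular one of robust dynamic programming [15]. The certificates resemble Streett supermartingales [16], combined with the classical encoding of priorities by exponential weights [17]. The universal value set is a metric analogue of the succinct progress measures of Jurdziński and Lazić [19], which followed the quasi-polynomial algorithm for parity games of Calude et al. [18]. To our knowledge, the halving scheme without contraction, this value set, and the resulting sample bounds are new.

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the maximum norm, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For a distribution $k$ and a function $U$, $kU$ is the mean of $U$ under $k$. Functions are compared pointwise. Constants in $O(\cdot)$ are absolute.

**Arcsine distance.** Let $\theta(p)=\arcsin\sqrt p$. On this scale, the error of an empirical frequency from $m$ samples is $O(m^{-1/2})$, however rare the event.

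**Definition 1.** For distributions on a measurable space $\mathcal W$, let
$$\mathfrak d(P,Q)=\sup_E|\theta(P(E))-\theta(Q(E))|,\qquad \mathbb B_r(P)=\{Q:\mathfrak d(P,Q)\le r\},$$
and let $h_r(p)=\sin^2\min\{\theta(p)+r,\pi/2\}$.

**Lemma 1 (Ambiguity sets).** *For $0\le r\le\pi/2$:*

*(a) $\sin^2\mathfrak d(P,Q)\le \mathrm{TV}(P,Q)\le\mathfrak d(P,Q)$.*

*(b) The function $h_r$ is concave and nondecreasing, and $\mathbb B_r(P)=\{Q:Q(E)\le h_r(P(E))\text{ for all }E\}$.*

*(c) If $\mathcal W$ is collapsed onto a finite measurable partition into nonempty parts, the image of $\mathbb B_r(P)$ is the ball of radius $r$ around the image of $P$.*

*(d) If $g\ge0$ is measurable and takes finitely many values, then*
$$\max_{Q\in\mathbb B_r(P)}Qg=\int_0^{\max g}h_r\big(P(g>t)\big)\,dt. \tag{1}$$

Thus $\mathbb B_r(P)$ lies inside the total variation ball of radius $r$, and its members give mass at most $r^2$ to any $P$-null event. All proofs are in the Appendix.

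**Parity games.** A run through states with integer priorities is *accepted* if the largest priority seen infinitely often is even. We use the following theorem [20]: in a finite turn-based stochastic game with this objective, each player has a deterministic memoryless strategy that is optimal from every state, against all randomized history-dependent strategies.

## 3 Problem Formulation

We consider the system
$$x_{t+1}=f(x_t,u_t,\omega_t),\qquad \omega_t\sim P, \tag{2}$$
with $x_t\in\mathcal X\subset\mathbb R^d$, $u_t\in\mathcal U\subset\mathbb R^q$, and $\omega_t$ in a known measurable space $\mathcal W$. The state is observed, and $x_0$ is given.

**Assumption 1.** The sets $\mathcal X,\mathcal U$ have diameter at most $R$. The map $f:\mathcal X\times\mathcal U\times\mathcal W\to\mathcal X$ is known and measurable, and $\|f(x,u,\omega)-f(x',u',\omega)\|\le L(\|x-x'\|+\|u-u'\|)$.

**Assumption 2.** The noise is i.i.d. with unknown law $P$. We are given $N$ i.i.d. samples from $P$, independent of the noise met at run time.

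No moment condition and no regularity in $\omega$ is required. The task is given by a measurable labeling $\mathcal X\to\Sigma$, with $\Sigma$ finite, and a deterministic parity automaton with state set $\mathcal Z$ that reads the labels. This covers all $\omega$-regular tasks, including safety, linear temporal logic, and reaching a target at an unspecified time while avoiding obstacles. The *risk* of a controller is the probability that its run is not accepted.

Our benchmark has a margin $(\rho,\Delta)$. After each input, an opponent who knows the past picks $Q\in\mathbb B_\rho(P)$, draws $\omega_t\sim Q$, and moves the new state by at most $\Delta$ within $\mathcal X$. Let $\mathrm{Opt}_{\rho,\Delta}$ be the infimum of the worst-case risk over all randomized, history-dependent controllers.

**Problem 1 (Certified Synthesis under Unknown Noise).** Given $\rho\in(0,1]$, $\Delta>0$ and $\beta\in(0,1)$, compute from the samples a controller and a number $B$ such that, with probability at least $1-\beta$,
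$$\text{risk of the controller in (2)}\ \le\ B\ \le\ (1+\rho^2)\,\mathrm{Opt}_{\rho,\Delta}.$$

The left inequality is correctness, and must hold for every $P$. The right one is completeness: any risk level attainable with a margin is certified, up to the factor $1+\rho^2$.

We solve Problem 1 through a finite model.

**Definition 2 (Finite model).** A finite model has a set $S$ of $n\ge2$ states, a finite action set $A$, priorities $\mathrm{pr}:S\to\{0,\dots,n\}$, and nonempty successor sets $F(s,u,\omega)\subseteq S$, measurable in $\omega$. In the *game of radius $r$*, the controller sees the past states and picks $u$. The opponent picks $Q\in\mathbb B_r(P)$, draws $\omega\sim Q$, and picks the next state in $F(s,u,\omega)$. The worst-case risk of a controller $\pi$ from $s$ is $\mathrm{Risk}_r(\pi,s)$, and $\mathrm{Opt}_r(s)=\inf_\pi \mathrm{Risk}_r(\pi,s)$.

Priorities can always be renumbered into this range. By Lemma 1(c), we may identify noise values that induce the same map $F(\cdot,\cdot,\omega)$. Then $\mathcal W$ is finite and $\mathbb B_r(P)$ is a polytope. The game is therefore a finite stochastic parity game, in which the opponent randomizes over the vertices of this polytope. The identification is used only in the analysis.

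## 4 Re-Learn-To-Halve Synthesis from Data

We first describe the certificates, then how one batch of data locates them, and finally the algorithm.

### 4.1 Certificates on a Universal Value Set

Let $\mathrm{Post}(s,u)=\bigcup_\omega F(s,u,\omega)$. For a law $Q$ and $U:S\to[0,\infty)$, define
$$\Psi^Q_rU(s,u)=\max_{Q'\in\mathbb B_r(Q)}Q'g,\qquad g(\omega)=\max_{s'\in F(s,u,\omega)}U(s'). \tag{3}$$
For an empirical law, (1) evaluates this by sorting. It needs only $F$ on the samples and the set $\mathrm{Post}(s,u)$.

Fix a step $\delta\in(0,1/2]$ and put
$$\mu=\sin^2\delta,\quad M=\lceil4n\mu^{-n}\rceil,\quad \lambda=M^{-n-3},\quad \xi=M^{-2},\quad c(s)=-\lambda(-M)^{\mathrm{pr}(s)}.$$
The tiny cost $c(s)$ is positive at odd priorities and negative at even ones. Note that $\mu\le1/4$.

**Definition 3 (Certificate).** A function $U:S\to[0,1]$ is an *$r$-certificate for $Q$*, with controller $\pi:S\to A$, if
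$$\Psi^Q_rU(s,\pi(s))+c(s)\le U(s)\quad\text{whenever }U(s)<1. \tag{4}$$
Its *bound* is $B_U(s)=0$ if $U(s)+\xi<\mu^n$, and $B_U(s)=U(s)+\xi$ otherwise.

**Proposition 2 (Validity).** *If $U$ is a $\delta$-certificate for $P$ with controller $\pi$, then $\mathrm{Risk}_0(\pi,s)\le B_U(s)$ for all $s$.*

We now restrict the values of $U$. Let $\kappa=\mu/(8(n+1)^2)$. Let $\mathcal G$ consist of $0$ and the numbers $\pm(1+\kappa)^j$, $j\in\mathbb Z$, whose modulus lies in $[\lambda/4,2]$. Define
$$\mathcal V=\{1\}\cup\big\{v\in[0,1]:\ v\text{ is a sum of }2\lceil\log_2(n+1)\rceil\text{ elements of }\mathcal G\big\}.$$
This set depends only on $n$ and $\delta$. Since $|\mathcal G|=O(n^4\mu^{-1}\ln(1/\mu))$,
$$\ln|\mathcal V|=O\big(\ln n\cdot\ln(n/\delta)\big). \tag{5}$$

**Theorem 3 (Universal Value Set).** *For every finite model, every $P$ and every $\rho\in[2\delta,1]$, there is a $(\rho-2\delta)$-certificate $U^\star\in\mathcal V^S$ for $P$ with*
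$$U^\star\le(1+\mu/2)(\mathrm{Opt}_\rho+\xi).$$
*Every nonnegative $U\le U^\star$ satisfies $B_U\le(1+\mu)\,\mathrm{Opt}_\rho$.*

The reason is that (4) involves only differences of values, and the margin absorbs small *relative* errors in these differences. Any $n$ numbers can be moved, with small relative change in every difference, so that each becomes a sum of $O(\log n)$ short floating-point numbers.

### 4.2 Learning and Propagating Certificates

For $U\in\mathcal V^S$, let $T^Q_rU(s)$ be the smallest element of $\mathcal V$ that is at least
$$\min\big\{1,\ c(s)+\min_u\Psi^Q_rU(s,u)\big\}.$$
This operator is nondecreasing in $U$ and in $r$. Moreover, $U$ is an $r$-certificate for $Q$ exactly when $T_r^QU\le U$.

The procedure $\texttt{Propagate}(Q,r,U)$ repeats $U\leftarrow\max\{U,T^Q_rU\}$ until nothing changes. By monotonicity, it returns the least $r$-certificate for $Q$ in $\mathcal V^S$ that lies above its input. Define the *height*
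$$\mathrm{ht}(U)=\sum_{s\in S}\big|\{v\in\mathcal V:v<U(s)\}\big|.$$
It is an integer below $n|\mathcal V|$ and is strictly increasing in $U$. Hence $\texttt{Propagate}$ visits at most $n|\mathcal V|$ functions.

**Proposition 4 (Interlacing).** *Fix $U\in\mathcal V^S$ and $r\in[5\delta,1]$, and let $\widehat P$ be the empirical law of $m$ i.i.d. samples from $P$. For $j=0,1,2$, set*
$$U_j=\texttt{Propagate}(P,\,r-2j\delta,\,U),\qquad \widehat U_j=\texttt{Propagate}(\widehat P,\,r-(2j+1)\delta,\,U).$$
*With probability at least $1-6n^3|A||\mathcal V|e^{-m\delta^2}$,*
$$U_0\ge\widehat U_0\ge U_1\ge\widehat U_1\ge U_2\ge\widehat U_2\ge U. \tag{6}$$

The balls around $\widehat P$ need not contain $P$, and the computed functions $\widehat U_j$ need not be certificates for $P$. The proposition says only that true certificates lie between them.

### 4.3 The Re-Learn-To-Halve Algorithm

Of the two computed intervals $[\widehat U_1,\widehat U_0]$ and $[\widehat U_2,\widehat U_1]$, one has at most half the height of $[U,U_0]$. Each stage of Algorithm 1 keeps that interval and restarts from its lower end.

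---

**Algorithm 1: Re-Learn-To-Halve**

**Input:** finite model, margin $\rho\in(0,1]$, confidence parameter $\beta\in(0,1)$, noise samples.

1. Let $\delta$ be the largest of $\rho/2,\rho/4,\dots$ with $(4K+5)\delta\le\rho$, where $K=\lceil\log_2(n|\mathcal V|)\rceil$.
2. Form empirical laws $\widehat P_1,\dots,\widehat P_{K+1}$ from disjoint batches of size $m=\lceil\delta^{-2}\ln(6(K+1)n^3|A||\mathcal V|/\beta)\rceil$.
3. $U\leftarrow0$ and $r\leftarrow\rho-2\delta$.
4. **For** $i=1,\dots,K$:
   - $\widehat U_j\leftarrow\texttt{Propagate}(\widehat P_i,\,r-(2j+1)\delta,\,U)$ for $j=0,1,2$;
   - choose $j\in\{1,2\}$ minimizing $\mathrm{ht}(\widehat U_{j-1})-\mathrm{ht}(\widehat U_j)$;
   - $U\leftarrow\widehat U_j$ and $r\leftarrow r-2j\delta$.
5. For every $s$, choose $\pi(s)\in\arg\min_u\Psi^{\widehat P_{K+1}}_{2\delta}U(s,u)$.
6. **Return** $\pi$ and $B_U$.

---

#### 4.3.1 Correctness and Completeness

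**Theorem 5 (Finite Models).** *Under Assumption 2, for every finite model and every $P$, the output of Algorithm 1 satisfies, with probability at least $1-\beta$,*
$$\mathrm{Risk}_0(\pi,s)\ \le\ B_U(s)\ \le\ (1+\rho^2)\,\mathrm{Opt}_\rho(s)\qquad\text{for all }s\in S.$$
*With $\ell=\ln n\cdot\ln(n/\rho)$, it uses $O(\ell)$ stages and*
$$N=O\!\left(\frac{\ell^3\,\big(\ell+\ln(|A|/\beta)\big)}{\rho^2}\right)$$
*samples. Given $F$ on the samples and the sets $\mathrm{Post}(s,u)$, it performs $(n/\rho)^{O(\log n)}\,\mathrm{poly}(|A|,\ln(1/\beta))$ operations on real numbers.*

Applying this theorem to a grid abstraction solves Problem 1.

**Theorem 6 (Nonlinear Systems).** *Under Assumptions 1 and 2, let*
$$D=(d+q)\ln\!\Big(2+\frac{(2L+1)R}{\Delta}\Big)+\ln\frac{2|\Sigma||\mathcal Z|}{\rho}.$$
*Problem 1 can be solved with $N=O\big(D^6(D^2+\ln(1/\beta))/\rho^2\big)$ samples, by a deterministic controller whose only memory is the automaton state. In particular, if $\mathrm{Opt}_{\rho,\Delta}=0$, then with probability at least $1-\beta$ the controller satisfies the task almost surely and $B=0$.*

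The Lipschitz constant enters only through a logarithm, and the noise space does not enter the sample size at all.

## 5 Analytical Evaluation

**Small risks.** Suppose that some controller completes a reach-avoid task within $H$ steps, despite the displacements, whenever at most $k$ noise values fall outside a set $\mathcal W_0$ with $P(\mathcal W_0)=1$. Neither this controller nor $\mathcal W_0$ needs to be known. The opponent leaves $\mathcal W_0$ with conditional probability at most $\rho^2$ per step, so $\mathrm{Opt}_{\rho,\Delta}\le(H\rho^2)^{k+1}$. Theorem 6 then yields a controller certified at level $\varepsilon$ from $H\varepsilon^{-1/(k+1)}\,\mathrm{poly}(D,\ln(1/\beta))$ samples. Checking even one given controller by independent $H$-step rollouts takes order $H/\varepsilon$.

**Necessity of re-learning.** One might try to solve the robust game once, centered at the empirical law of all the data. This fails even with a constant radius.

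**Proposition 7.** *For all large $N$, there are a law $P$ and a reach-avoid model with two actions, singleton successor sets and at most $2N^4$ states, such that the following holds with probability at least $1-2e^{-N/200}$. For every $r\le1/20$, the game of radius $r$ centered at the empirical law of $N$ samples has optimal risk at most $0.6$ at the initial state. Yet every deterministic memoryless controller that is optimal for it from all states has true risk at least $1-2/N$.*

**Comparison against any algorithm.** The sample size in Theorem 5 is optimal up to logarithmic factors.

**Proposition 8.** *Let $J\ge2$ and $0<\rho,\beta\le1/4$. There is a reach-avoid model with three states and $J$ actions, and one with $2J+1$ states and two actions, with the following property. Any algorithm that, for every $P$, achieves $\mathrm{Risk}_0\le2\,\mathrm{Opt}_\rho$ at the initial state with probability at least $1-\beta$ needs*
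$$N\ge\frac{\ln(3J/(8\beta))}{13\rho^2}.$$

Letting $\rho\to0$ shows that the margin cannot be dropped from Theorem 5.

**Known noise.** Theorem 3 also gives a quasi-polynomial approximation scheme for stochastic parity games whose probabilities are at least inverse polynomial. We record it as a by-product, without a claim of priority.

**Proposition 9.** *Suppose that $\mathcal W$ is finite, $P$ is known, and $P(\omega)\ge p_{\min}>0$ for all $\omega$. For $\gamma\in(0,1]$, one can compute $\pi$ and $B$ with $\mathrm{Risk}_0(\pi,\cdot)\le B\le(1+\gamma)\mathrm{Opt}_0$ in $|A|\,(n/(\gamma p_{\min}))^{O(\log n)}$ operations on real numbers.*

## 6 Limitations

Our results remove the curse of dimensionality from the data only. The abstraction in Theorem 6 is still exponentially large in $d$. The exponents and constants are large and have not been optimized, and we report no experiments.

We assume state feedback, so we do not solve the open-loop problem with per-step constraints posed in [1]. The opponent can inject any value of $\mathcal W$ with probability about $\rho^2$ per step. If one such value can always cause failure, the benchmark is uninformative beyond about $\rho^{-2}$ steps. The gains are largest for systems that can recover from outliers.

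## 7 Conclusion

Relative to the robust optimum, certified feedback synthesis for Lipschitz systems needs a number of noise samples that is polynomial in the dimension and independent of the horizon and the risk level. The ambiguity sets need not contain the true distribution. It is enough to bracket a true certificate and to re-learn polylogarithmically often. Whether $O(\rho^{-2}\ln(n|A|/\beta))$ samples suffice for finite models is left open.

## Appendix: Proofs

### A.1 Proof of Lemma 1

(a) For $x,y\in[0,\pi/2]$, we have $|\sin^2x-\sin^2y|=\sin|x-y|\,\sin(x+y)$ and $\sin|x-y|\le\sin(x+y)\le1$. Apply this to each event.

(b) On $[0,\cos^2r]$,
$$h_r(p)=p\cos^2r+(1-p)\sin^2r+\sin(2r)\sqrt{p(1-p)}.$$
This is concave and increases to $1$, after which $h_r$ is constant. The condition $Q(E)\le h_r(P(E))$ says that $\theta(Q(E))\le\theta(P(E))+r$. Since $\theta(1-p)=\pi/2-\theta(p)$, the same condition for the complement gives the opposite bound.

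(c) Collapsing does not increase $\mathfrak d$. Conversely, take masses $Q_j$ in the collapsed ball. Spread $Q_j$ over part $j$ by the conditional law of $P$, or by a point mass if that part is $P$-null. Let $t_j$ be the conditional probability of an event $E$ in part $j$, and let $E'$ be a random union of parts that includes part $j$ with probability $t_j$. By (b) and Jensen's inequality,
$$Q(E)=\mathbb E\,Q(E')\le\mathbb E\,h_r(P(E'))\le h_r(P(E)).$$

(d) The upper bound follows from (b). Equality is attained by the usual greedy construction [21]. By (c), assume that $\mathcal W=\{\omega_1,\omega_2,\dots\}$ is finite and ordered by decreasing $g$. Put $p_i=P(\{\omega_1,\dots,\omega_i\})$, $p_0=0$, and
$$Q(\omega_i)=h_r(p_i)-h_r(p_{i-1})+h_r(0)\mathbf 1\{i=1\}.$$
Increments of a concave function do not decrease when their intervals are shifted left. Hence $Q(E)\le[h_r(P(E))-h_r(0)]+h_r(0)$ for all $E$, so $Q\in\mathbb B_r(P)$. Moreover, $Q(g>t)=h_r(P(g>t))$ for every $t<\max g$. ∎

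### A.2 Auxiliary results

Let $\mathcal K_r(s,u)$ be the set of laws of the next state that the opponent can produce in the game of radius $r$, with randomized choices allowed. Then $\Psi_r^PU(s,u)=\max_{k\in\mathcal K_r(s,u)}kU$.

**Lemma 10 (Moving mass).** *If $k\in\mathcal K_r(s,u)$, and $k'$ is a law on $\mathrm{Post}(s,u)$ with $\mathrm{TV}(k,k')\le\mu$, then $k'\in\mathcal K_{r+\delta}(s,u)$.*

*Proof.* Take a joint law of $(\omega,s')$ that produces $k$. Keep the fraction $\min\{1,k'(s')/k(s')\}$ of the mass of each pair. Give the removed mass, which is at most $\mu$, to the states where $k'>k$, pairing each such $s'$ with some $\omega$ for which $s'\in F(s,u,\omega)$. The new state marginal is $k'$. The noise marginal has moved by at most $\mu$ in total variation, hence by at most $\delta$ in $\mathfrak d$, by Lemma 1(a). ∎

**Lemma 11 (Short sums).** *Let $Y\subset[0,1]$ contain $0$ and have at most $n+1$ points, any two at distance at least $\lambda/4$. There is $\psi:Y\to\mathbb R$ with $\psi(0)=0$ such that every $\psi(y)$ is a sum of $2\lceil\log_2(n+1)\rceil$ elements of $\mathcal G$, and*
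$$y'-y\ \le\ \psi(y')-\psi(y)\ \le\ (1+\mu/2)(y'-y)\qquad\text{for }y<y'. \tag{7}$$

*Proof.* Split $Y$ into two blocks at a longest gap between consecutive points, and continue recursively in each block. A singleton is its own *leader*. The leader of a larger block is the leader of the part with more points, with ties broken arbitrarily. The leader of the other part is attached to it by an edge. The edges created inside any block form a spanning tree of that block.

Each step toward the leader of $Y$ at least doubles the size of the largest block led by the current point. Hence every tree path has at most $2\log_2(n+1)$ edges.

Replace the signed length $a$ of each edge by the number of the same sign whose modulus is the least power of $1+\kappa$ that is at least $(1+\mu/4)|a|$. This number lies in $\mathcal G$ and differs from $(1+\mu/4)a$ by at most $2\kappa|a|$. Let $\psi(y)$ be the sum of the new signed lengths along the path from $0$ to $y$, padded with zeros.

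Let $y<y'$ be consecutive, and let $b=y'-y$. The block that was split between them has longest gap $b$, so its diameter is at most $nb$. The tree path from $y$ to $y'$ stays in this block and has at most $n$ edges. Therefore
$$|\psi(y')-\psi(y)-(1+\mu/4)b|\le2\kappa n^2b\le\mu b/4.$$
This is (7) for consecutive points. Summing gives it for all pairs. ∎

### A.3 Proof of Proposition 2

Fix a memoryless optimal reply to $\pi$ in the game of radius $0$. It gives a Markov chain with rows $k_s\in\mathcal K_0(s,\pi(s))$. Let $S_1=\{U=1\}$.

We will twice choose a successor $e(s)$ in the support of $k_s$, and let $k'_s$ follow $e(s)$ with probability $\mu$ and $k_s$ otherwise. By Lemma 10 and (4),
$$k'_sU+c(s)\le U(s)\qquad(s\notin S_1). \tag{8}$$

*Step 1: every closed communicating class $C$ disjoint from $S_1$ has even top priority.* Suppose that $z\in C$ has the top priority $p$, and that $p$ is odd. For $s\in C$, let $e(s)$ be the next state on a shortest path of positive length to $z$. The chain $k'$ is irreducible on $C$, and from any state it visits $z$ in the next $n$ steps with probability at least $\mu^n$. The mean return time to $z$ is thus at most $n\mu^{-n}\le M/4$.

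The stationary law $\nu$ of $k'$ therefore has $\nu(z)\ge4/M$. Negative costs in $C$ have modulus at most $\lambda M^{p-1}$, so
$$\nu c\ge\lambda(4M^{p-1}-M^{p-1})>0.$$
Averaging (8) under $\nu$ gives $\nu c\le0$, a contradiction.

Almost every run ends in a closed communicating class and visits all of its states infinitely often. Hence $\mathrm{Risk}_0(\pi,s)\le\varphi(s)$, where $\varphi(s)$ is the probability that the chain $k$ hits $S_1$ from $s$.

*Step 2: if $\varphi(s)>0$, some path of the chain leads from $s$ to $S_1$ with $\varphi$ nondecreasing.* Suppose not. Among the states reachable from $s$ by nondecreasing paths, consider those with the largest $\varphi$. None of them has a successor with larger $\varphi$. Since $\varphi=k\varphi$ outside $S_1$, all their successors have the same $\varphi$, and so belong to the same set. This set is closed and disjoint from $S_1$, which contradicts $\varphi>0$ on it.

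*Step 3: conclusion.* For $s\notin S_1$ with $\varphi(s)>0$, let $e(s)$ be the next state on a shortest path of the kind given by Step 2. Start the chain $k'$ from a state $s$ with $\varphi(s)>0$. Stop it at the first time $\sigma$ at which it is in $S_1\cup\{\varphi=0\}$, and let $a$ be the probability that it stops in $S_1$.

Following $e$ reaches $S_1$ within $n$ steps, so $a\ge\mu^n$ and $\mathbb E\sigma\le M/4$. Since $k'\varphi\ge\varphi$ before stopping, also $a\ge\varphi(s)$. By (8) and optional stopping,
$$a\le U(s)+\lambda M^n\,\mathbb E\sigma\le U(s)+\xi.$$
So either $\varphi(s)=0$, or $\max\{\varphi(s),\mu^n\}\le U(s)+\xi$. In both cases $\varphi(s)\le B_U(s)$. ∎

### A.4 Proof of Theorem 3

Let $V=\mathrm{Opt}_\rho$, let $\pi^\star$ be a deterministic memoryless controller that attains it from every state, and let $X=\{V<1\}$. We omit the action $\pi^\star(s)$ from $\mathcal K_r$ and $\mathrm{Post}$. Optimality gives two facts.

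- (i) $kV\le V(s)$ for every $k\in\mathcal K_\rho(s)$.
- (ii) No choice of rows $k_s\in\mathcal K_\rho(s)$ makes a subset of $X$ a closed communicating class with odd top priority. Otherwise the opponent could force rejection there, giving $V=1$.

*Step 1: controlling the visits to one odd state.* Fix $z\in X$ of odd priority, and let $C_0=\{s\in X:\mathrm{pr}(s)\le\mathrm{pr}(z)\}$. We construct $G_z:S\to[0,1]$ with
$$kG_z\ge G_z(s)+\mu^n\mathbf 1\{s=z\}\qquad(s\in C_0,\ k\in\mathcal K_{\rho-\delta}(s)). \tag{9}$$
As long as $z\in C_i$, define $C_{i+1}=C_i\setminus D_i$ as follows.

- (a) If some $s\in C_i$ has $k(C_i)<1-\mu$ for all $k\in\mathcal K_{\rho-\delta}(s)$, take $D_i=\{s\}$.
- (b) Otherwise, consider the graph on $C_i$ with edges from $s$ to $\mathrm{Post}(s)\cap C_i$. Let $D_i$ be the set of states with no path of positive length to $z$.

In case (b), $D_i$ is nonempty. To see this, take for each $s\in C_i$ a row $k\in\mathcal K_{\rho-\delta}(s)$ with $k(C_i)\ge1-\mu$, and put
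$$k'_s=(1-\mu)\,k(\cdot\mid C_i)+\mu\,\mathrm{Unif}(\mathrm{Post}(s)\cap C_i).$$
Both $k$ and $k'_s$ dominate $(1-\mu)k(\cdot\mid C_i)$, so $k'_s\in\mathcal K_\rho(s)$ by Lemma 10. The graph of $k'$ is the graph in (b). If $D_i$ were empty, the states reachable from $z$ would form a closed communicating class with top priority $\mathrm{pr}(z)$, contrary to (ii).

Hence $z\in D_j$ for some $j\le n-1$. Set $G_z=1$ outside $C_0$, set $G_z=\mu^{i+1}$ on $D_i\setminus\{z\}$ for $i\le j$, and set $G_z=0$ on $C_{j+1}\cup\{z\}$. For $i\le j$, we have $G_z\ge\mu^i$ outside $C_i$.

Let $s\in D_i$ and $k\in\mathcal K_{\rho-\delta}(s)$. In case (a), $k$ leaves $C_i$ with probability greater than $\mu$. In case (b), every successor of $s$ lies outside $C_i$ or in $D_i\setminus\{z\}$. In both cases $kG_z\ge\mu^{i+1}\ge\mu^n$, which gives (9) on $D_i$. On $C_{j+1}$, (9) is trivial.

*Step 2: a real-valued certificate with slack.* Put
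$$\Gamma=\mu^{-n}\sum_{z\in X,\ \mathrm{pr}(z)\text{ odd}}M^{\mathrm{pr}(z)}(1-G_z),\qquad\text{so that}\quad 0\le\Gamma\le M^{n+1}/4.$$
Let $s\in X$ have priority $p$, and let $k\in\mathcal K_{\rho-\delta}(s)$. The terms of $k\Gamma-\Gamma(s)$ are bounded as follows.

- Those with $\mathrm{pr}(z)\ge p$ are nonpositive, by (9).
- If $p$ is odd, the term $z=s$ is at most $-M^p$.
- Those with $\mathrm{pr}(z)<p$ sum to at most $n\mu^{-n}M^{p-1}\le M^p/4$.

Together with (i), this shows that $W'=V+2\lambda\Gamma$ satisfies $kW'-W'(s)\le-c(s)-|c(s)|/2$, for either parity of $p$.

Round $W'$ up to a multiple of $\lambda/4$, cap it at $1$, and call the result $W$. The number $1$ is itself such a multiple. Rounding adds at most $\lambda/4\le|c(s)|/4$ to the drift. Also, $W(s)<1$ implies $s\in X$, and capping can only lower the drift at such a state. Therefore $W\le V+\xi$ and
$$kW-W(s)\le-c(s)-|c(s)|/4\qquad(W(s)<1,\ k\in\mathcal K_{\rho-\delta}(s)). \tag{10}$$

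*Step 3: moving the values into $\mathcal V$.* Apply Lemma 11 to $Y=W(S)\cup\{0\}$, and set $U^\star=\min\{1,\psi\circ W\}$. By (7), $U^\star\in\mathcal V^S$ and
$$W\le U^\star\le(1+\mu/2)(V+\xi).$$

Let $U^\star(s)<1$, so that $W(s)<1$, and let $k\in\mathcal K_{\rho-2\delta}(s)$. Write $x=W-W(s)$ and $b=\max_{\mathrm{Post}(s)}x$. By (7),
$$kU^\star-U^\star(s)\le kx+\mu\max\{b,0\}.$$
If $b\le0$, the right side is at most $-c(s)$ by (10). If $b>0$, mix $k$ with weight $\mu$ on a maximizer of $x$ in $\mathrm{Post}(s)$. By Lemma 10, (10) applies to this mixture, so
$$kx+\mu b\le\frac{(1-\mu)kx+\mu b}{1-\mu}\le\frac{-c(s)-|c(s)|/4}{1-\mu}\le-c(s).$$
The last step holds for both signs of $c(s)$, because $\mu\le1/4$. Thus $U^\star$ is a $(\rho-2\delta)$-certificate for $P$.

*Step 4: the bound.* Let $U\le U^\star$ and $B=B_U(s)>0$. Then $B\ge\mu^n$ and $B\le(1+\mu/2)V(s)+3\xi$. Since $\xi\le\mu^{2n}/64$, we have $3\xi\le\mu B/20$. Hence
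$$B\le\frac{1+\mu/2}{1-\mu/20}\,V(s)\le(1+\mu)V(s).\qquad∎$$

### A.5 Proof of Proposition 4

By Jensen's inequality, the binary relative entropy satisfies
$$\mathrm{kl}(p'\|p)\ge-2\ln\!\big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big)=-2\ln\cos(\theta(p')-\theta(p))\ge(\theta(p')-\theta(p))^2.$$
So, for a fixed event $E$, the Chernoff bound gives $|\theta(\widehat P(E))-\theta(P(E))|\le\delta$, except with probability at most $2e^{-m\delta^2}$.

Call $\widehat P$ *accurate at* $W\in\mathcal V^S$ if this inequality holds for all events $\{\omega:\max_{s'\in F(s,u,\omega)}W(s')>t\}$. At most $n^2|A|$ of these events are nontrivial. By (1), accuracy at $W$ implies, for all radii $r'$ considered here,
$$\Psi^{\widehat P}_{r'}W\le\Psi^P_{r'+\delta}W\qquad\text{and}\qquad\Psi^P_{r'}W\le\Psi^{\widehat P}_{r'+\delta}W. \tag{11}$$

The three runs of $\texttt{Propagate}$ that define $U_0,U_1,U_2$ visit at most $3n|\mathcal V|$ functions, and none of these depends on the batch. With the stated probability, $\widehat P$ is accurate at all of them. Assume this event.

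By the first inequality in (11), $U_j$ is an $(r-(2j+1)\delta)$-certificate for $\widehat P$. It lies above $U$, so $\widehat U_j\le U_j$ by minimality.

For $j\in\{0,1\}$, we show by induction that every iterate $W$ of the run defining $U_{j+1}$ satisfies $W\le\widehat U_j$. This holds for the first iterate, $U$. If it holds for $W$, then the second inequality in (11) and monotonicity give
$$T^P_{r-(2j+2)\delta}W\ \le\ T^{\widehat P}_{r-(2j+1)\delta}W\ \le\ T^{\widehat P}_{r-(2j+1)\delta}\widehat U_j\ \le\ \widehat U_j.$$
So it holds for the next iterate, and $U_{j+1}\le\widehat U_j$. Finally, $\widehat U_2\ge U$ by construction. ∎

### A.6 Proof of Theorem 5

*Step 1: the good event.* Each stage lowers $r$ by at most $4\delta$. By Line 1, $r\ge7\delta$ at the start of every stage, and $r\ge3\delta$ at the end. Given the earlier batches, the current pair $(U,r)$ is fixed and the next batch is i.i.d. By Proposition 4, (6) fails in a given stage with probability at most $\beta/(K+1)$. The last batch fails to be accurate at the final $U$ with at most the same probability. Assume that none of these failures occurs.

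*Step 2: halving.* For the current pair $(U,r)$, let $U^+=\texttt{Propagate}(P,r,U)$, and call $\mathrm{ht}(U^+)-\mathrm{ht}(U)$ the *gap*. Initially, $U^+\le U^\star$ by Theorem 3, and the gap is less than $2^K$.

In a stage, $U^+$ is the function $U_0$ of (6). Suppose that the algorithm chooses $j$. The function $U_j$ is the least $(r-2j\delta)$-certificate for $P$ above $U$, and $U\le\widehat U_j\le U_j$. So $U_j$ is also the least one above $\widehat U_j$. The new $U^+$ is therefore $U_j\le U_0$, and the new gap is
$$\mathrm{ht}(U_j)-\mathrm{ht}(\widehat U_j)\le\mathrm{ht}(\widehat U_{j-1})-\mathrm{ht}(\widehat U_j)\le\tfrac12\big(\mathrm{ht}(\widehat U_0)-\mathrm{ht}(\widehat U_2)\big)\le\tfrac12\big(\mathrm{ht}(U_0)-\mathrm{ht}(U)\big).$$
After $K$ stages the gap is a nonnegative integer below $1$. Hence the final $U$ equals $U^+$. It is a $3\delta$-certificate for $P$, and $U\le U^\star$.

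*Step 3: the controller.* By (11) and Line 5,
$$\Psi^P_\delta U(s,\pi(s))\le\min_u\Psi^{\widehat P_{K+1}}_{2\delta}U(s,u)\le\min_u\Psi^P_{3\delta}U(s,u).$$
Thus $U$ is a $\delta$-certificate for $P$ with controller $\pi$. Proposition 2 and Theorem 3 give the two claimed inequalities, since $\mu\le\rho^2$.

*Step 4: resources.* By (5), the condition in Line 1 holds for all $\delta\le\rho/(C\ell)$, where $C$ is a large absolute constant. Hence $1/\delta=O(\ell/\rho)$ and $K=O(\ell)$. It follows that $m=O(\ell^2\rho^{-2}(\ell+\ln(|A|/\beta)))$, and $N=(K+1)m$ is as stated. The set $\mathcal V$ can be listed and sorted in $(n/\rho)^{O(\log n)}$ operations. There are $3K$ calls to $\texttt{Propagate}$, each with at most $n|\mathcal V|$ sweeps, and a sweep costs $\mathrm{poly}(n,|A|,m)$ operations by (1). ∎

### A.7 Proof of Theorem 6

Let $\eta=\Delta/(2L+1)$. Partition $\mathcal X$ into cells of diameter at most $\eta$ on which the label is constant, by intersecting a cubic grid with the label classes. Choose a representative $x_C$ in each cell $C$, with $x_0$ representing its own cell. Let $A\subset\mathcal U$ be an $\eta$-net obtained from a cubic grid.

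The states of the model are pairs $(C,z)$ of a cell and an automaton state, with the priority of $z$. The set $F((C,z),u,\omega)$ consists of the pairs $(C',z')$ such that
$$\|x_{C'}-f(x_C,u,\omega)\|\le(L+1)\eta$$
and $z'$ follows $z$ on the label of $C'$. Then $n\le|\Sigma||\mathcal Z|(1+R/\eta)^d$ and $|A|\le(1+R/\eta)^q$. We add an unreachable state if $n=1$. Thus $\ell\le D^2$ and $\ln|A|\le D$. Run Algorithm 1, and let $s_0$ be the state corresponding to $x_0$.

*Correctness.* If $x\in C$ and $f(x,u,\omega)\in C'$, then $\|x_{C'}-f(x_C,u,\omega)\|\le\eta+L\eta$. So the successor sets are nonempty, and System (2), driven by $\pi$ through its cell and automaton state, is one particular opponent in the game of radius $0$. Its risk is at most $\mathrm{Risk}_0(\pi,s_0)$.

*Completeness.* Take any controller for (2). Use it in the finite model by showing it the representatives of the visited cells, and replacing each of its inputs $u$ by some $\hat u\in A$ within distance $\eta$. Every successor available to the opponent satisfies
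$$\|x_{C'}-f(x_C,u,\omega)\|\le(L+1)\eta+L\eta=\Delta.$$
So every opponent in the game of radius $\rho$ is realized by an opponent with margin $(\rho,\Delta)$ who moves the state to $x_{C'}$, and the two label sequences coincide. Hence $\mathrm{Opt}_\rho(s_0)\le\mathrm{Opt}_{\rho,\Delta}$. Theorem 5 completes the proof, with $B=B_U(s_0)$. ∎

### A.8 Proof of Proposition 7

Let $P$ be uniform on $\mathcal W=[N^4]\times\{0,1\}$, and call the two coordinates the *index* and the *bit*. Let $b=\lceil2\log_2N\rceil$. Besides an absorbing goal and an absorbing crash state, the model has the following states.

- From the initial state *draw*, the system moves to the state $i\in[N^4]$ given by the index.
- At $i$, the action *finish* crashes if the noise is $(j,0)$ with $j\ne i$, and reaches the goal otherwise.
- At $i$, the action *retry* enters a chain of $b$ states. In the chain, bit $1$ returns to *draw* and bit $0$ advances. Advancing from the last state crashes.

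By Hoeffding's inequality, the empirical frequency $\hat p$ of bit $0$ lies in $[0.45,0.55]$ with the stated probability. Assume this, and call $i$ *seen* if $(i,0)$ is a sample.

In the empirical game, finishing at an unseen state has risk $v=h_r(\hat p)\in[0.45,0.6]$. We have $h_r'(\hat p)\ge2\sqrt{v(1-v)}\ge0.9$. By concavity, finishing at a seen state has risk at most $h_r(\hat p-1/N)\le v-0.9/N$. In particular, the optimal risk at *draw* is at most $0.6$.

Every law in the ball draws a seen state with probability at least $0.4$, and bit $0$ with probability at most $0.6$. Retrying once and then finishing therefore has risk at most $0.6^b+v-0.36/N$. This is below $v$ for large $N$, because $0.6^b\le N^{-1.4}$. Every optimal controller thus retries at all unseen states.

Under $P$, a retry crashes with probability $2^{-b}\ge1/(2N^2)$. The expected number of draws until a crash or the first seen state is therefore at most $2N^2$. Each draw gives a seen state with probability at most $N^{-3}$. The goal is reached only from a seen state, so it is reached with probability at most $2/N$. ∎

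### A.9 Proof of Proposition 8

Let $\mathcal W=\{0,1\}^J$. The controller selects an option $j\in[J]$, either directly or by descending a binary tree with $J$ leaves. It then crashes if $\omega^{(j)}=1$, and reaches the goal otherwise. Under $P_i$, coordinate $i$ is zero, and the other coordinates are independent Bernoulli variables with mean $5\rho^2$.

Under $P_i$, we have $\mathrm{Opt}_\rho\le\rho^2$. A controller with risk at most $2\rho^2$ selects $i$ with probability at least $3/5$, and so identifies $i$.

Draw $i$ uniformly. Given the data, it is uniform on the coordinates that are zero in every sample. Their number is $1+X$, where $X$ is binomial with $J-1$ trials and success probability $t=(1-5\rho^2)^N$. Hence
$$1-\beta\le\mathbb E\frac1{1+X}\le\min\Big\{\frac1{Jt},\ 1-\frac t2\Big\}.$$
So $t\le4/(3J)$ and $t\le2\beta$, which gives $t^2\le8\beta/(3J)$. For $\rho\le1/4$ we have $t\ge e^{-6.5\rho^2N}$, and the claim follows. ∎

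### A.10 Proof of Proposition 9

Take $\delta=\gamma p_{\min}/(30n)$, $\rho=3\delta$ and $U=\texttt{Propagate}(P,\delta,0)$, and let $\pi$ be a controller satisfying (4). Proposition 2 and Theorem 3 give $\mathrm{Risk}_0(\pi,\cdot)\le B_U\le(1+\mu)\mathrm{Opt}_\rho$. The operation count follows from (5) and $|\mathcal W|\le1/p_{\min}$.

It remains to compare $\mathrm{Opt}_\rho$ with $\mathrm{Opt}_0$. Fix a memoryless controller that is optimal at radius $0$, and a memoryless optimal reply to it at radius $\rho$. Compare the resulting chain with the one in which the opponent keeps its successor choices but uses $P$. By Lemma 1(a), the transition probabilities of the first are within a factor $1\pm x$ of those of the second, where $x=\gamma/(10n)$. In particular, the two chains have the same closed classes.

By the Markov chain tree theorem [22], the probability of absorption in a given union of closed classes is a ratio of two polynomials in the transition probabilities, each with nonnegative coefficients and degree at most $n$. Hence
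$$\mathrm{Opt}_\rho\le\Big(\frac{1+x}{1-x}\Big)^n\mathrm{Opt}_0\le e^{\gamma/4}\,\mathrm{Opt}_0.$$
Finally, $(1+\mu)e^{\gamma/4}\le1+\gamma$. ∎
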